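Claude

*Autonomous unpublished manuscript*

Article

# A Multi-Temperature Framework for Solving Relaxed Multi-Index Assignment Problems in Nearly Linear Time

**Abstract:** A multi-index assignment problem asks for the cheapest way to form groups that contain one element from each of $d$ sets of size $N$. Its linear relaxation includes multimarginal optimal transport. For $d=2$ the relaxation is a network flow problem and can be solved in nearly linear time. For $d\ge3$, the fastest algorithms known to us need $\tilde O(N^d/\varepsilon)$ or $\tilde O(N^{d+1/2})$ operations to reach accuracy $\varepsilon$ with bounded costs. We prove that a randomized algorithm reaches this accuracy with $N^d\,\mathrm{poly}(d,\log(N/\varepsilon))$ operations on real numbers. For fixed $d$, this is the cost of reading the input, up to logarithmic factors. Interval quotas, unit capacities and a prescribed number of groups are allowed, and the constraints are met to within $\varepsilon$. The case $d=3$ uses fast matrix multiplication. The method anneals a Fermi–Dirac free energy in which every variable has its own temperature, determined by one small matrix. We also obtain exactly feasible multimarginal transport plans, and integer assignments that miss each quota by at most $4d$, within the same time bound.

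**Keywords:** multi-index assignment; multimarginal optimal transport; statistical physics; linear programming

## 1. Introduction

Many allocation problems involve more than two kinds of objects: a task may need an agent, a machine and a time slot. With $d$ sets of size $N$, the costs form an array $C$ with $N^d$ entries, and one looks for an array $G$ with constrained marginals that minimizes

$$U(G)=\sum_{i_1,\dots,i_d}C(i_1,\dots,i_d)\,G(i_1,\dots,i_d).\tag{1}$$

With binary $G$ this is the multi-index assignment problem [2,3], which is NP-hard for $d\ge3$ [4]. With real $G$ it is a linear program, which provides lower bounds for the binary problem and contains multimarginal optimal transport [5].

For $d=2$, Koehl and Orland [1] derived a concave free energy that accommodates interval quotas and a cardinality constraint. They optimize it over a few multipliers while lowering the temperature, and they propose higher-order problems as a next step. At zero temperature, such a free energy computes the linear relaxation. Each evaluation reads the whole cost array, however, so the running time grows with the number of annealing steps. We ask whether the entire annealing can be done for about the price of one reading.

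For two indices, nearly linear time is attained by flow algorithms [10–12], and some of these techniques extend to programs with two nonzero coefficients per variable [13]. For $d\ge3$ the problem is not a flow problem [6]. With bounded costs and unit total mass, the multimarginal Sinkhorn algorithm needs $\tilde O(N^d/\varepsilon^2)$ operations [6], and Augustino et al. [7] recently obtained $\tilde O(N^d/\varepsilon)$. General interior point methods depend only logarithmically on $\varepsilon$, but need $\tilde O(N^{d+1/2})$ [8,9] or $\tilde O(N^{d+1})$ [11] operations. To our knowledge, no earlier algorithm is both nearly linear in $N^d$ and polylogarithmic in $1/\varepsilon$.

In this paper, we

- construct a free energy with one temperature per variable, whose annealing takes $\tilde O(\sqrt N)$ steps;
- show that, on average, a step needs to look at only a small part of the cost array;
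- deduce a randomized algorithm that solves the relaxation to accuracy $\varepsilon$ in $\tilde O(N^d)$ real operations for every $d\ge3$.

Several ingredients come from earlier work. A step count of the order of the square root of the number of equations is due to Lee and Sidford [8], and our temperatures play the role of their Lewis weights. Our variational formula for the temperatures is related to maximal inscribed ellipsoids [15] and to the self-consistent harmonic approximation [16]. Background weights, sampled steps, and the use of expander decompositions to detect changes come from van den Brand et al. [10,11]; for sampled gradients, see also [17]. We add two things. The first is the observation that the expander method only needs each column of the constraint matrix to be a difference of two vectors from a short list. The second is a free energy whose analysis is short enough to give in full. Besides fast matrix multiplication, the only substantial result that we import is a dynamic expander decomposition [14].

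Section 2 states the main theorems and introduces the free energy. Section 3 treats the annealing, Section 4 its fast implementation, and Section 5 the complete algorithm. Section 6 gives applications. The longer proofs are in the appendices.

## 2. A General Formulation of the Multi-Index Assignment Problem

Let $\mathcal T\subseteq\{1,\dots,N\}^d$ be the set of allowed tuples. The relaxed problem is to minimize $U(G)$ over $G:\mathcal T\to[0,1]$ subject to

$$p_{min}(r,i)\le\sum_{e\in\mathcal T:\,e_r=i}G(e)\le p_{max}(r,i)\quad\forall (r,i),\qquad\sum_{e\in\mathcal T}G(e)=k.\tag{2}$$

We write $U^*$ for its optimal value.

We count operations on real numbers, including square roots, exponentials and logarithms. The notation $\tilde O$ hides a fixed polynomial in $d$ and in the logarithms of the dimensions, of the data bound $W$, and of $1/\varepsilon$. Let $\omega$ be such that $n\times n$ matrices can be multiplied in $O(n^\omega)$ operations. One may take $\omega=2.38$ [18].

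**Theorem 1.** *Let $d\ge3$, $W\ge1$ and $0<\varepsilon<1$. Suppose that (2) is feasible and that the costs, the quotas and $k$ are at most $W$ in absolute value. There is a randomized algorithm that, with probability at least $9/10$, returns $G:\mathcal T\to[0,1]$ such that $U(G)\le U^*+\varepsilon$ and the constraints (2) are violated by at most $\varepsilon$ in total. It uses*

$$\tilde O\big(|\mathcal T|+N^{\lceil d/2\rceil+1/2}+N^{\omega+1/2}\big)$$

*operations. This is $\tilde O(N^d)$, with $\omega\le5/2$ if $d=3$ and with ordinary matrix multiplication if $d\ge4$.*

### 2.1. Flattening the Constraints

We work with the general program

$$\min\ c\cdot x,\qquad Ax=b,\qquad 0\le x\le u,\tag{3}$$

where $A$ has $n$ rows and $m$ columns $a_e$. Its value is again denoted $U^*$. A *flattening* of $A$ is a simple graph with one edge per column, together with a vector $P_v\in\mathbb R^n$ for each vertex $v$, such that $a_e=\pm(P_v-P_{v'})$ whenever $e$ joins $v$ and $v'$.

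**Theorem 2.** *Suppose that (3) is feasible, that the entries of $A$ lie in $[-1,1]$, and that those of $b,c,u$ are at most $W\ge1$ in absolute value. Suppose that a flattening with $D$ vertices is given, and that every $a_e$ and every $P_v$ has at most $d$ nonzero entries. For $0<\varepsilon<1$, a randomized algorithm finds, with probability at least $9/10$, a vector $0\le x\le u$ with*

$$c\cdot x\le U^*+\varepsilon,\qquad\|Ax-b\|_1\le\varepsilon,$$

*in $\tilde O(m+D\sqrt n+n^{\omega+1/2})$ operations.*

**Proof.** See Appendix G. □

**Proof of Theorem 1.** Write each marginal as $p_{min}(r,i)$ plus a variable in $[0,p_{max}(r,i)-p_{min}(r,i)]$. Express the cardinality constraint through the variables with $r=1$. This gives a program (3) with $n=dN+1$.

Let $\mathbf 1_{r,i}$ be the unit vector of row $(r,i)$. The column of a tuple $e$ is

$$\sum_{r\le\lceil d/2\rceil}\mathbf 1_{r,e_r}-\Big(-\sum_{r>\lceil d/2\rceil}\mathbf 1_{r,e_r}\Big).$$

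We therefore regard $e$ as an edge joining its two halves, and we give each of the other $dN$ columns two vertices of its own. This is a flattening with $D\le2N^{\lceil d/2\rceil}+2dN$. The total violation of (2) is at most $2\|Ax-b\|_1$, so Theorem 2 with accuracy $\varepsilon/2$ applies. □

### 2.2. Effective Free Energy with Individual Temperatures

We first prepare the program (3). Append $2n$ *artificial* columns $\pm\mathbf 1_i$, each with two vertices of its own, and include them in $m$ from now on. Set

$$Z=Z_0\,mdW/\varepsilon,\qquad\Lambda=\lceil100\ln Z\rceil,\qquad\nu=n/m,$$

where $Z_0$ is a large absolute constant. Give the artificial columns cost $Z^2$ and capacity $Z^2$, and raise every capacity below $1/Z$ to $1/Z$. Constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute and independent of $Z_0$, so we may assume that $\Lambda$ is much larger than all of them.

For multipliers $y\in\mathbb R^n$, let $s_e=c_e-a_e\cdot y$ be the reduced costs. Define

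$$f(t)=\ln(1+e^{-t}),\qquad h(t)=-f'(t)=\frac1{1+e^t},\qquad S(t)=f(t)+t\,h(t).$$

Here $h$ is the Fermi–Dirac occupation and $S$ its entropy. In [1], each entry contributes $-Tf(s_e/T)$ to the free energy, with a common temperature $T$. We make two changes.

First, we split each column $e$ into *levels* $\alpha=(e,j)$, $0\le j\le\Lambda$, with capacities and minimal temperatures

$$u_\alpha=\frac{2^{-j}u_e}{2-2^{-\Lambda}},\qquad\theta_\alpha=\frac{\nu}{\beta u_\alpha}.$$

The capacities of the levels add up to $u_e$. Second, we introduce an invertible $n\times n$ matrix $E$, which describes the fluctuations of $y$, and set

$$\rho_e=\|E^Ta_e\|,\qquad T_\alpha=\sqrt{\theta_\alpha^2+\rho_e^2},\qquad t_\alpha=s_e/T_\alpha.$$

The effective free energy is $-\Phi_\beta/\beta$, where

$$\Phi_\beta(y,E)=-\beta\,b\cdot y+\beta\sum_\alpha u_\alpha T_\alpha f(t_\alpha)-\ln|\det E|.\tag{4}$$

The associated fractional solution is $x_e=\sum_ju_{e,j}\,h(t_{e,j})$. We use (4) only as a variational device, and we do not identify $x$ with an exact Gibbs average.

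### 2.3. Optimizing the Effective Free Energy

Around a state $(\beta,y,E)$ we use coordinates $\xi=(\Delta,X)$, where $\Delta\in\mathbb R^n$, $X$ is symmetric, and $I+X\succ0$. Put

$$\varphi(\xi)=\Phi_\beta\big(y+E\Delta,\ E(I+X)\big),\qquad\|\xi\|^2=\|\Delta\|^2+\|X\|_F^2.$$

With $w_\alpha=\beta u_\alpha T_\alpha$ and $z_\alpha=E^Ta_e/T_\alpha$, the gradient of $\varphi$ at zero is

$$g=\big(\beta E^T(Ax-b),\ M-I\big),\qquad M=\sum_\alpha w_\alpha S(t_\alpha)\,z_\alpha z_\alpha^T.\tag{5}$$

The saddle point equations are thus $Ax=b$ and $M=I$. We call a state *centered* if

$$Z^{-4}\le\beta\le Z^3,\qquad\sum_i(|y_i|+\|E_i\|)\le Z^9,\qquad\|g\|\le\Lambda^{-7},$$

where $E_i$ is row $i$ of $E$. In particular, $I/2\preceq M\preceq2I$ at a centered state.

**Theorem 3.** *The function $\varphi$ is convex. At a centered state, the eigenvalues of its Hessian lie between $\Omega(\Lambda^{-3})$ and $O(\Lambda^2)$ throughout the ball $\|\xi\|\le\Lambda^{-3}$.*

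**Proof.** See Appendix B. □

Define the *scale* of column $e$ as $\ell_e=|s_e|+T_{e,0}$.

**Proposition 1.** *At a centered state:*

*(i) $\sum_i(|y_i|+\|E_i\|)\le Z^8$;*

*(ii) $\sum_\alpha w_\alpha S(t_\alpha)=O(n\Lambda)$, and $c\cdot x\le U^*+O(n\Lambda/\beta)+y\cdot(Ax-b)$;*

*(iii) $\sum_e\ell_e^{-2}\,E^Ta_ea_e^TE\preceq O(m/n)\,I$.*

**Proof.** See Appendix C. □

Part (ii) is the counterpart of the energy bound in [1]. Part (iii) is the reason for introducing levels: it implies that most columns barely change during a step.

## 3. Annealing the Free Energy

Given an estimate $\hat g$ of $g$ and a number $\delta\ge0$, an *annealing step* is

$$(\Delta,X)=-\Lambda^{-3}\hat g,\qquad y'=y+E\Delta,\qquad E'=E(I+X),\qquad\beta'=\frac{\beta}{1-\delta}.\tag{6}$$

It requires no linear system to be solved. Let $\delta_0=\Lambda^{-17}/\sqrt n$.

**Theorem 4.** *(i) A centered state with $\beta=Z^{-4}$ can be found in $\tilde O(n^2)$ operations.*

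*(ii) Suppose that a state is centered, $\beta\le2Z^2$, $\|\hat g-g\|\le\Lambda^{-14}$ and $0\le\delta\le\delta_0$. Then (6) yields a centered state, and $\|(\Delta,X)\|\le2\Lambda^{-10}$.*

*(iii) If moreover $\hat g=g$ and $\delta=0$, the new gradient satisfies $\|g'\|\le(1-\Omega(\Lambda^{-6}))\|g\|$.*

**Proof.** See Appendix D. □

Hence $O(\Lambda^{18}\sqrt n)$ steps take $\beta$ from $Z^{-4}$ to $Z^2$.

## 4. Annealing without Rereading the Cost Array

Computing $g$ exactly at every step would cost at least $m\sqrt n$ operations. Instead, each column keeps a *record* of its quantities at the last time it was visited. We mark recorded values with a bar. A record is *valid* if it was made at a centered state and

$$|s_e-\bar s_e|+|\rho_e-\bar\rho_e|\le\Lambda^{-3}\bar\ell_e,\qquad1\le\beta/\bar\beta\le1+\Lambda^{-3}.\tag{7}$$

Let $\chi_e=1$ if $\bar s_e<0$ and $\chi_e=0$ otherwise, and let

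$$\pi_e=\nu+\sum_j\bar w_{e,j}\,S(\bar t_{e,j}).$$

We maintain the vector $\sum_eu_e\chi_ea_e$, and we keep the $\pi_e$ in a tree of partial sums. Once $EE^T$ is known, $\rho_e$ takes $O(d^2)$ operations to compute. Visiting a column, or drawing one with probability proportional to $\pi_e$, therefore costs $\tilde O(1)$.

**Proposition 2.** *If the state is centered and all records are valid, an estimate with $\|\hat g-g\|\le\Lambda^{-14}$ can be computed in $\tilde O(n^\omega)$ operations, with failure probability $e^{-\Omega(\Lambda^2)}$.*

**Proof.** See Appendix E. □

**Proposition 3.** *Along any adaptively chosen sequence of $O(\Lambda^{18}\sqrt n)$ steps satisfying the hypotheses of Theorem 4(ii), all records can be kept valid with $\tilde O(m+D\sqrt n+n^{\omega+1/2})$ operations in total, with probability at least $19/20$.*

**Proof.** See Appendix F. □

Proposition 3 is the only place where the flattening is used.

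## 5. An Algorithm for Solving the Relaxed Problem

---

**Algorithm 1** Multi-temperature annealing

**Input:** a program (3), a flattening, and $\varepsilon$.

**Initialize:** prepare the program as in Section 2.2, compute the state of Theorem 4(i), and visit every column.

**while** $\beta<Z^2$ **do**

1. Estimate $g$ by sampling (Proposition 2).
2. Apply (6) with $\delta=\delta_0$.
3. Restore the validity of the records (Proposition 3).

**end while**

**Polish:** apply (6) $\Lambda^8$ times, with $\delta=0$ and the exact gradient.

**Output:** the vector $x$, restricted to the original columns and truncated to the original capacities.

---

The exponents of $\Lambda$ were chosen to keep the proofs short, and are far too large for practical use.

## 6. Examples

Multimarginal optimal transport is the case of (2) in which every tuple is allowed, $k=1$, and $p_{min}(r,\cdot)=p_{max}(r,\cdot)$ is a probability vector for each $r$.

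**Corollary 1.** *For $d\ge3$ marginals on $N$ points and costs bounded by $W$, a plan with exactly the prescribed marginals and cost at most $U^*+\varepsilon$ can be found in $\tilde O(N^d)$ operations, with probability at least $9/10$.*

For the binary problem, we obtain a solution that may miss its quotas by an amount independent of $N$. This is useful when the quotas are large compared with $d$.

**Corollary 2.** *In the setting of Theorem 1, suppose that the quotas and $k$ are integers. In $\tilde O(N^d)$ operations, and with probability at least $9/10$, one can find $G:\mathcal T\to\{0,1\}$ such that $U(G)\le U^*+\varepsilon$ and each constraint in (2) is violated by at most $4d$.*

**Proof of Corollaries 1 and 2.** See Appendix H. □

Theorem 2 also applies when the columns of $A$ are distinct vectors in $\{0,\pm1\}^n$ with at most four nonzero entries. Splitting each column into two halves gives $D=O(n^2)$, and hence $\tilde O(m+n^{2.88})$ operations. This covers weighted fractional matchings in 3-uniform and 4-uniform hypergraphs.

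The order $N^d$ in Theorem 1 cannot be lowered. Take all quotas equal to 1, $k=N$, and all costs equal to 1 except for one hidden zero. For $\varepsilon=1/4$, the output must give the hidden tuple a value of at least $1/2$. Only $O(N)$ tuples can have such a value, so any algorithm must read $\Omega(N^d)$ costs.

## 7. Conclusions

The relaxed multi-index assignment problem with an explicit cost array can be solved to high accuracy in a nearly linear number of operations for every fixed $d\ge3$. Individual temperatures keep the annealing short, and the flattening lets us find the few entries that change at each step.

The result concerns real arithmetic. We have not analyzed bit complexity or run numerical experiments. Natural remaining questions are whether fast matrix multiplication can be avoided for $d=3$, and whether the algorithm can be made deterministic.

## Appendix A. Elementary Estimates

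The functions $f''$ and $S$ are even, $0\le S\le\ln2$, and

$$\tfrac14e^{-|t|}\le f''(t)\le e^{-|t|},\qquad\tfrac12(1+|t|)e^{-|t|}\le S(t)\le(1+|t|)e^{-|t|}.\tag{A1}$$

Let $\kappa_\alpha=\theta_\alpha/T_\alpha$. By definition,

$$\kappa_\alpha^2+\|z_\alpha\|^2=1,\qquad w_\alpha\kappa_\alpha=\nu.\tag{A2}$$

We have $1/Z\le\nu\le1/2$ and $1/Z\le u_e\le Z^2$. At a centered state, $\rho_e\le Z^9$ and $|s_e|\le2Z^9$, so

$$Z^{-6}\le\theta_{e,0}\le\ell_e\le Z^{10},\qquad w_\alpha\le Z^{15}.\tag{A3}$$

There are $m(\Lambda+1)$ levels, and $e^{-\Lambda/2}\le Z^{-50}$. Thus, for any set of levels and any numbers $t'_\alpha$ with $|t'_\alpha|\ge\Lambda/2$,

$$\sum_\alpha w_\alpha(1+|t'_\alpha|)^2e^{-|t'_\alpha|}\le Z^{-30}.\tag{A4}$$

**Lemma A1.** *Let $T,T'>0$, $t=s/T$ and $t'=s'/T'$. Suppose that $|s'-s|+|T'-T|\le10\Lambda^{-3}(|s|+T)$.*

*(i) If $|t|\le\Lambda$, then $T/2\le T'\le2T$ and $|t'-t|\le1$.*

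*(ii) If $|t|>\Lambda$, then $t'$ has the sign of $t$ and $|t'|\ge\Lambda/2$.*

**Proof.** In case (i), both differences are at most $\eta T$, with $\eta=11\Lambda^{-2}$. Hence $|t'-t|\le\eta(1+\Lambda)/(1-\eta)\le1$. In case (ii), both are at most $20\Lambda^{-3}|s|$. Hence the sign is preserved, and $|t'|\ge(1-20\Lambda^{-3})/(\Lambda^{-1}+20\Lambda^{-3})\ge\Lambda/2$. □

## Appendix B. Proof of Theorem 3: Curvature of the Free Energy

For later use, we also let $\beta$ vary. Replacing $\beta$ by $\beta/(1+\lambda)$ multiplies each $\theta_\alpha$ by $1+\lambda$. Define

$$\sigma_\alpha=t_\alpha-z_\alpha\cdot\Delta,\qquad\tau_\alpha=\sqrt{(1+\lambda)^2\kappa_\alpha^2+\|(I+X)z_\alpha\|^2},\qquad t'_\alpha=\sigma_\alpha/\tau_\alpha,$$

and $\psi(\xi,\lambda)=\sum_\alpha w_\alpha\tau_\alpha f(t'_\alpha)$. Up to a term independent of $\xi$, the function $(1+\lambda)\,\Phi_{\beta/(1+\lambda)}(y+E\Delta,E(I+X))$ equals

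$$\varphi(\xi,\lambda)=-\beta\,b\cdot E\Delta+\psi(\xi,\lambda)-(1+\lambda)\ln\det(I+X).\tag{A5}$$

Along a line with direction $(\dot\Delta,\dot X,\dot\lambda)$,

$$\ddot\psi=\sum_\alpha w_\alpha\Big[\frac{f''(t'_\alpha)}{\tau_\alpha}(\dot\sigma_\alpha-t'_\alpha\dot\tau_\alpha)^2+S(t'_\alpha)\,\ddot\tau_\alpha\Big].\tag{A6}$$

Since $\tau_\alpha$ is the norm of an affine function,

$$|\dot\tau_\alpha|\le q_\alpha,\qquad0\le\ddot\tau_\alpha\le q_\alpha^2/\tau_\alpha,\qquad\text{where }q_\alpha^2=\kappa_\alpha^2\dot\lambda^2+\|\dot Xz_\alpha\|^2.$$

Thus $\psi$ is convex, and $\varphi$ is convex in $\xi$.

Now let the state be centered and let $\|\xi\|,|\lambda|\le\Lambda^{-3}$. Then $|\sigma_\alpha-t_\alpha|$ and $|\tau_\alpha-1|$ are at most $\Lambda^{-3}$, so Lemma A1 applies. Call a level *near* if $|t_\alpha|\le\Lambda$. By (A4), the other levels contribute $O(Z^{-30})(\|\dot\xi\|^2+\dot\lambda^2)$ to (A6). For a near level, $|t'_\alpha|\le\Lambda+1$, and (A1) gives

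$$\Omega(1/\Lambda)\,S(t_\alpha)\le f''(t'_\alpha)\le O(1)\,S(t_\alpha),\qquad S(t'_\alpha)\le O(1)\,S(t_\alpha).$$

From $M\preceq2I$ and (A2),

$$\sum_\alpha w_\alpha S(t_\alpha)\dot\sigma_\alpha^2\le2\|\dot\Delta\|^2,\qquad\sum_\alpha w_\alpha S(t_\alpha)q_\alpha^2\le2\|\dot X\|_F^2+n(\Lambda+1)\dot\lambda^2.$$

Therefore

$$\ddot\psi\le O(\Lambda^2)\big(\|\dot\xi\|^2+n\Lambda\dot\lambda^2\big).\tag{A7}$$

For the lower bound, take $\dot\lambda=0$ and keep only the first term of (A6) for the near levels. By (A4), these levels contribute at least $I/3$ to $M$. For $0<\eta\le1$ and real $p,q$, we have $(p-q)^2\ge\eta(p^2/2-q^2)$. Hence

$$\ddot\psi\ge\eta\Big(\Omega(1/\Lambda)\|\dot\Delta\|^2-O(\Lambda^2)\|\dot X\|_F^2\Big).$$

The second derivative of $-\ln\det(I+X)$ lies between $\frac12\|\dot X\|_F^2$ and $2\|\dot X\|_F^2$. Taking $\eta$ to be a small constant times $\Lambda^{-2}$ gives the lower bound, and (A7) gives the upper bound. □

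## Appendix C. Proof of Proposition 1: Bounds at a Centered State

(i) Let $r=\Lambda^{-3}$. On the sphere $\|\xi\|=r$, Theorem 3 gives

$$\varphi(\xi)-\varphi(0)\ge-\Lambda^{-7}r+\Omega(\Lambda^{-3})r^2>0.$$

By convexity, $\varphi\ge\varphi(0)-1$ everywhere. The function $\Phi_\beta$ depends on $E$ only through $EE^T$, and every positive definite matrix has the form $E(I+X)^2E^T$. We may therefore compare with the point $(0,I/\beta)$. Since $Tf(s/T)\le|s|+T$,

$$\Phi_\beta(y,E)\le1+\Phi_\beta(0,I/\beta)\le1+\beta mZ^4+n(\Lambda+1)+mdZ^2+n\ln\beta.$$

For a lower bound, note that $Tf(s/T)\ge-s/2+\max(|s|/2,\,T\ln2)$. The two artificial columns of row $i$ have $s=Z^2\mp y_i$ and $T\ge\|E_i\|$. Together they contribute at least

$$\beta Z^2\big(-Z^2+(|y_i|+\|E_i\|)/2\big)$$

to (4). The other columns contribute nonnegative terms. By Hadamard's inequality,

$$\ln|\det E|\le\sum_i\ln\|E_i\|\le\beta\sum_i\|E_i\|-n\ln\beta.$$

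As $|b_i|\le W$, we obtain

$$\Phi_\beta(y,E)\ge\beta\sum_i(|y_i|+\|E_i\|)-\beta nZ^4+n\ln\beta.$$

Comparing the two bounds and using $\beta\ge Z^{-4}$ proves (i).

(ii) By (A2), $\sum_\alpha w_\alpha S(t_\alpha)\le\operatorname{tr}M+n(\Lambda+1)=O(n\Lambda)$. Since $f(t)\ge\max(-t,0)$,

$$s_eh(t_\alpha)=T_\alpha\big(S(t_\alpha)-f(t_\alpha)\big)\le T_\alpha S(t_\alpha)+\min(s_e,0).$$

Consequently,

$$c\cdot x\le b\cdot y+\sum_eu_e\min(s_e,0)+\frac1\beta\sum_\alpha w_\alpha S(t_\alpha)+y\cdot(Ax-b).$$

The first two terms add up to at most $U^*$. This follows from weak duality, because an optimal solution of the original program remains feasible after the preparation.

(iii) We have $\theta_{e,j}=2^j\theta_{e,0}$ and $2^\Lambda\ge Z^{16}$. By (A3), each column therefore has a level $\alpha$ with $\ell_e\le\theta_\alpha\le2\ell_e$. For this level, $T_\alpha\le3\ell_e$, $|t_\alpha|\le1$ and $w_\alpha\ge\nu$. Keeping only these levels in (5) gives

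$$2I\succeq M\succeq\Omega(\nu)\sum_e\ell_e^{-2}E^Ta_ea_e^TE.\qquad\square$$

## Appendix D. Proof of Theorem 4: The Annealing Path

### Appendix D.1. The Initial State

Take $\beta=Z^{-4}$, $y=0$ and $E=\rho I$. The artificial columns cancel in pairs in $Ax$. They contribute $\mu(\rho)I$ to $M$, where

$$\mu(\rho)=2\sum_j\beta u_j\,S(Z^2/T_j)\,\rho^2/T_j$$

and $j$ runs over the levels of one artificial column.

We have $\mu(0)=0$. At $\rho=3Z^2$, the level $j=0$ has $\beta u_0\ge Z^{-2}/2$, $T_0\le4Z^2$ and $S(Z^2/T_0)\ge1/2$, so $\mu(3Z^2)\ge9/8$. The derivative of $\mu$ is bounded by $Z^{O(1)}$. Bisection thus finds $\rho\in(0,3Z^2]$ with $|\mu(\rho)-1|\le Z^{-2}$ in $O(\Lambda)$ rounds.

The vector $b$ and the original columns contribute $O(\beta\rho\,mdW)=O(1/Z)$ to $\|g\|$. Hence the state is centered.

### Appendix D.2. One Step

Let $\xi=-\Lambda^{-3}\hat g$, so that $\|\xi\|\le2\Lambda^{-10}$. Then $\nabla\varphi(\xi,0)=g+H\xi$, where $H$ is an average of Hessians covered by Theorem 3. Thus

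$$\|\nabla\varphi(\xi,0)\|\le(1-\Omega(\Lambda^{-6}))\|g\|+\|\hat g-g\|.$$

The Hessian of $\psi$ in $(\xi,\lambda)$ is positive semidefinite. By (A7), its off-diagonal block has norm $O(\Lambda^3\sqrt n)$. The gradient of $\ln\det(I+X)$ has norm at most $2\sqrt n$. Moving $\lambda$ from $0$ to $-\delta$ therefore changes $\nabla_\xi\varphi$ by $O(\Lambda^3\sqrt n\,\delta)$.

It remains to change coordinates. Let $B=I+X$, and let $g'=(g'_1,g'_2)$ be the gradient (5) at the new state. Put

$$M'=\sum_\alpha w_\alpha S(t'_\alpha)z_\alpha z_\alpha^T/\tau_\alpha,$$

evaluated at $(\xi,-\delta)$. Then $g'_2=(1-\delta)^{-1}BM'B-I$, while the $X$-gradient of (A5) is $\frac12(BM'+M'B)-(1-\delta)B^{-1}$. With the chain rule for $\Delta$, this gives

$$\nabla_\xi\varphi(\xi,-\delta)=(1-\delta)\Big(B^{-1}g'_1,\ \tfrac12(B^{-1}g'_2+g'_2B^{-1})\Big).$$

In an eigenbasis of $B$, each entry of $g'$ is multiplied by at least $(1-\delta)/(1+\|X\|_F)$. Hence

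$$\|g'\|\le(1+3\Lambda^{-10})\Big[(1-\Omega(\Lambda^{-6}))\|g\|+\|\hat g-g\|+O(\Lambda^3\sqrt n\,\delta)\Big].$$

This proves (iii). Under the hypotheses of (ii), the bracket is at most $\Lambda^{-7}-\Omega(\Lambda^{-13})+O(\Lambda^{-14})$, so $\|g'\|\le\Lambda^{-7}$. Finally, the step at most doubles $\sum_i(|y_i|+\|E_i\|)$, which was at most $Z^8$ by Proposition 1(i). The new state is therefore centered. □

## Appendix E. Proof of Proposition 2: Sampling the Gradient

Write $g=g_0+\sum_eg_e$, where

$$g_0=\Big(\beta E^T\big(\textstyle\sum_eu_e\chi_ea_e-b\big),\,-I\Big),\qquad g_e=\sum_{\alpha=(e,j)}w_\alpha\Big((h(t_\alpha)-\chi_e)z_\alpha,\ S(t_\alpha)z_\alpha z_\alpha^T\Big).$$

Since $|T_\alpha-\bar T_\alpha|\le|\rho_e-\bar\rho_e|+|\theta_\alpha-\bar\theta_\alpha|$, validity implies

$$|s_e-\bar s_e|+|T_\alpha-\bar T_\alpha|\le2\Lambda^{-3}(|\bar s_e|+\bar T_\alpha).\tag{A8}$$

Apply Lemma A1 to the recorded and current values. If $|\bar t_\alpha|\le\Lambda$, then $w_\alpha$ and $S(t_\alpha)$ are within constant factors of their recorded values, and $|h(t_\alpha)-\chi_e|\le e^{1-|\bar t_\alpha|}$. Otherwise $|t_\alpha|\ge\Lambda/2$ and $|h(t_\alpha)-\chi_e|\le e^{-|t_\alpha|}$. By (A4), levels of the second kind contribute $O(Z^{-30})$ to $\sum_e\|g_e\|$ and to $\sum_e\pi_e$. Using Proposition 1(ii), we get

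$$\|g_e\|=O(\pi_e),\qquad\Pi:=\sum_e\pi_e=O(n\Lambda).$$

Draw $K=n^2\Lambda^{32}$ independent columns with probabilities $\pi_e/\Pi$. Let $\hat g$ be $g_0$ plus the average of the vectors $(\Pi/\pi_e)g_e$. This estimate is unbiased, and each sampled vector has norm $O(n\Lambda)$. Hence

$$\mathbb E\|\hat g-g\|=O(n\Lambda/\sqrt K)=O(\Lambda^{-15}).$$

Changing one sample changes $\|\hat g-g\|$ by $O(n\Lambda/K)$. The bounded differences inequality [19] then shows that $\|\hat g-g\|\le\Lambda^{-14}$, except with probability $e^{-\Omega(\Lambda^2)}$.

The estimate has the form $(E^Tv,\,E^TQE-I)$, where each sample adds a multiple of $a_e$ to $v$ and a multiple of $a_ea_e^T$ to $Q$. It costs $\tilde O(K)$ operations and a constant number of matrix products. □

## Appendix F. Proof of Proposition 3: Keeping the Records Valid

### Appendix F.1. The Total Motion Is Small

For one step (6), define the seminorm

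$$\|p\|_*^2=(p\cdot E\Delta)^2+\|XE^Tp\|^2.$$

Its Gram matrix takes $O(n^\omega)$ operations to compute. After that, each value $\|P_v-P_{v'}\|_*$ takes $O(d^2)$ operations. During the step,

$$|s'_e-s_e|+|\rho'_e-\rho_e|\le2\|a_e\|_*.\tag{A9}$$

Proposition 1(iii) and $\|\xi\|\le2\Lambda^{-10}$ give $\sum_e\|a_e\|_*^2/\ell_e^2\le m/n$. By the Cauchy–Schwarz inequality,

$$\sum_e\|a_e\|_*/\ell_e\le m/\sqrt n.\tag{A10}$$

Moreover, $|\ell'_e-\ell_e|\le2\|a_e\|_*+\delta\ell_e$, and $\|a_e\|_*\le\|\xi\|\,\ell_e$. Hence

$$\sum_e|\ln\ell'_e-\ln\ell_e|=O(m/\sqrt n).\tag{A11}$$

### Appendix F.2. Expanders

Let $\operatorname{vol}$ denote the sum of the degrees. A graph has *conductance* at least $\phi$ if, for every vertex set $Y$, at least $\phi\min(\operatorname{vol}Y,\operatorname{vol}Y^c)$ edges leave $Y$. We use the following result.

**Theorem A1** (Bernstein et al. [14]). *Consider a simple graph on $D$ vertices, initially empty, that undergoes polynomially many adaptively chosen edge insertions and deletions. A randomized algorithm explicitly maintains a partition of its edges into subgraphs, called pieces, of conductance at least $\phi=1/\mathrm{polylog}\,D$. Each vertex belongs to $O(\log D)$ pieces. The initialization takes $D\,\mathrm{polylog}\,D$ time, and the amortized update time is $\mathrm{polylog}\,D$. The failure probability can be made any fixed inverse power of $D$.*

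For a subgraph $H$ of the flattening with conductance at least $\phi$,

$$\sum_{v,o\in H}\frac{\deg v\,\deg o}{\operatorname{vol}H}\,\|P_v-P_o\|_*\le\frac2\phi\sum_{e\in H}\|a_e\|_*.\tag{A12}$$

To see this, first replace $P$ by the indicator of a set $Y$, and the seminorm by the absolute value. The left side becomes $2\operatorname{vol}Y\operatorname{vol}Y^c/\operatorname{vol}H$, and the inequality follows from the conductance. Integrating over level sets extends it to real functions. Finally, a Euclidean norm is a constant multiple of the mean absolute value of a Gaussian projection, which gives (A12).

### Appendix F.3. Labels and Clocks

At its first visit, a column receives the *label* $i$ with $2^i\le\ell_e<2^{i+1}$. At a later visit, it is relabeled by the same rule only if $\ell_e\notin[2^{i-1},2^{i+2}]$. By (A3), there are $O(\Lambda)$ labels. For each label, we apply Theorem A1 to the edges that carry it. Adding isolated vertices, we may assume that $D\ge\Lambda$.

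Each pair $(H,v)$, where $H$ is a piece and $v$ is one of its vertices, has a *clock* that starts at zero. After each step, we do the following.

1. In each piece $H$, choose a vertex $o$ with probability proportional to its degree. Add $\|P_v-P_o\|_*$ to the clock of $(H,v)$, for every $v$ in $H$.
2. A clock in a piece with label $i$ *rings* if it has reached $\Lambda^{-3}2^i/8$. For each ringing clock $(H,v)$, list the edges of $H$ at $v$ and reset the clock. Then visit all listed columns.
3. If $\beta$ has grown by a factor larger than $1+\Lambda^{-3}$ since all columns were last visited together, visit them all.

In addition, whenever an edge is placed in a piece, its column is visited. Such a visit may cause a relabeling, and hence further placements. The process ends because a column is relabeled at most once per step.

These rules keep the records valid. Consider an edge $e=vv'$ with label $i$. Since its last visit, it has stayed in one piece and neither of its two clocks has rung. At each step, $\|a_e\|_*\le\|P_v-P_o\|_*+\|P_{v'}-P_o\|_*$. So the sum of $\|a_e\|_*$ over these steps is at most $\Lambda^{-3}2^i/4$. With (A9) and $\bar\ell_e\ge2^{i-1}$, this gives the first condition in (7). Rule 3 gives the second.

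### Appendix F.4. The Cost

Between two labelings of a column, its scale changes by a factor of at least 2. By (A11), there are $\tilde O(m)$ labelings in the whole run. Since $m\le D^2$ and $\Lambda\le D$, this number is polynomial in $D$. Theorem A1 then bounds the update time and the number of placements by $\tilde O(m+D)$, except with probability $1/100$.

There are $\tilde O(D)$ clocks, so rule 1 costs $\tilde O(D+n^\omega)$ per step. Rule 3 is triggered $O(\Lambda^4)$ times.

Now consider a visit made by rule 2. If the edge was placed in its piece after the clock was last started or reset, charge the visit to that placement. Each placement is charged at most twice. Otherwise, the edge was present while the clock advanced by at least $\Lambda^{-3}2^i/8$. The number of such visits is at most

$$8\Lambda^3\sum_{\text{steps}}\ \sum_H2^{-i(H)}\sum_{v\in H}\deg v\,\|P_v-P_o\|_*.$$

At the start of a step, (A8) gives $\ell_e\le2\bar\ell_e\le2^{i+3}$. By (A12) and (A10), the conditional expectation of one step's contribution is $O(\Lambda^3m/(\phi\sqrt n))$. The expected total is therefore $\tilde O(m)$, and Markov's inequality completes the proof. □

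## Appendix G. Proof of Theorem 2: Correctness and Running Time

Run Algorithm 1, stopping it if it exceeds the stated time bound. The loop has $O(\Lambda^{18}\sqrt n)$ steps. Apply Theorem 4 and Propositions 2 and 3 inductively, up to the first failure. With probability at least $9/10$ there is no failure, all states are centered, and the loop takes $\tilde O(m+D\sqrt n+n^{\omega+1/2})$ operations. It ends with $Z^2\le\beta\le2Z^2$.

Each polishing step costs $\tilde O(m+n^\omega)$. By Theorem 4(iii), the final gradient satisfies $\|g\|\le e^{-\Omega(\Lambda^2)}\le Z^{-30}$.

Write $M=E^TQE$, where $Q=\sum_\alpha\beta u_\alpha S(t_\alpha)a_ea_e^T/T_\alpha$. By (A3), $\|Q\|\le Z^{12}$. Since $M\succeq I/2$, we have $\|E^{-1}\|\le2Z^6$. Equation (5) then gives $\|Ax-b\|_1\le Z^{-20}$. Proposition 1 yields

$$c\cdot x\le U^*+O(n\Lambda/Z^2)+Z^{-12}\le U^*+\varepsilon/3.$$

Both $U^*$ and the cost carried by the original columns are at most $mW^2$ in absolute value. The artificial variables, whose cost is $Z^2$, therefore add up to at most $3mW^2/Z^2\le\varepsilon/3$. Deleting them lowers the cost and adds at most $\varepsilon/3$ to the residual.

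Truncating to the original capacities changes each variable by at most $1/Z$. It changes the cost by at most $mW/Z$ and the residual by at most $md/Z$. Both are at most $\varepsilon/3$, which proves the theorem. □

## Appendix H. Proofs of the Corollaries

### Appendix H.1. Exact Marginals

We use the rounding of [20], in the multimarginal form of [6]. Apply Theorem 1 with accuracy $\varepsilon'=\varepsilon/(3W)$. For $r=1,\dots,d$ in turn, scale each slice $\{e:e_r=i\}$ whose sum is too large down to its prescribed value. This removes a mass of at most $\varepsilon'$.

The $d$ vectors of deficits are now nonnegative and have a common sum $\eta\le2\varepsilon'$. If $\eta>0$, add their tensor product divided by $\eta^{d-1}$. All marginals become exact, and the cost is at most $U^*+\varepsilon'+3W\varepsilon'\le U^*+2\varepsilon$. Replacing $\varepsilon$ by $\varepsilon/2$ proves Corollary 1. □

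### Appendix H.2. Integer Assignments

Start from the array $G$ of Theorem 1, and let $L=dN+1$. We first reduce the number of fractional entries while preserving $L$ linear forms, namely the marginals and the cost. The grouping below adapts the fast Carathéodory method [21].

While there are at least $2L$ fractional entries, divide them into $2L$ groups whose sizes differ by at most one. Let $V_j$ be the change of $G$ that rounds group $j$ to the nearest integers. Consider the polytope of all $\lambda\in[-1,1]^{2L}$ for which $\sum_j\lambda_jV_j$ annihilates the $L$ forms. Gaussian elimination finds a vertex of it in $O(L^3)$ operations, and at least $L$ coordinates of a vertex are $\pm1$. After a change of sign, at least $L/2$ of them are $+1$.

Adding $\sum_j\lambda_jV_j$ keeps the entries of $G$ in $[0,1]$, and makes at least one eighth of the fractional entries integral. After $O(\log N^d)$ rounds, fewer than $2L$ fractional entries remain.

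We finish in the manner of Beck and Fiala [22]. If $F$ entries are fractional, at most $F/4$ marginals involve more than $4d$ of them. Fix the integral entries, and preserve these marginals, the total and the cost. Moving to a vertex of the resulting polytope leaves at most $F/4+2$ fractional entries. After $O(\log L)$ rounds, at most two remain. We round them in the direction that does not increase the cost.

A marginal is preserved until it involves at most $4d$ fractional entries, so it changes by at most $4d$. The total changes by at most 2. Each violation is thus an integer that is at most $4d+\varepsilon$, and hence at most $4d$. The rounding takes $\tilde O(|\mathcal T|+N^3)$ operations, which proves Corollary 2. □

## References

1. Koehl, P.; Orland, H. A general statistical physics framework for assignment problems. *Algorithms* **2024**, *17*, 212.
2. Pierskalla, W.P. The multidimensional assignment problem. *Oper. Res.* **1968**, *16*, 422–431.
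3. Burkard, R.; Dell'Amico, M.; Martello, S. *Assignment Problems*; SIAM: Philadelphia, PA, USA, 2009.
4. Karp, R.M. Reducibility among combinatorial problems. In *Complexity of Computer Computations*; Plenum: New York, NY, USA, 1972; pp. 85–103.
5. Pass, B. Multi-marginal optimal transport: Theory and applications. *ESAIM Math. Model. Numer. Anal.* **2015**, *49*, 1771–1790.
6. Lin, T.; Ho, N.; Cuturi, M.; Jordan, M.I. On the complexity of approximating multimarginal optimal transport. *J. Mach. Learn. Res.* **2022**, *23*, 1–43.
7. Augustino, B.; Sun, Y.; Acharya, A.; Chakrabarti, S.; Kim, J.L.; Sureshbabu, S.H.; Che, C. Faster algorithms for multimarginal optimal transport. *arXiv* **2026**, arXiv:2608.09513.
8. Lee, Y.T.; Sidford, A. Solving linear programs with sqrt(rank) linear system solves. *arXiv* **2019**, arXiv:1910.08033.
9. Lee, Y.T.; Sidford, A. Efficient inverse maintenance and faster algorithms for linear programming. In Proceedings of FOCS, 2015.
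10. van den Brand, J.; Lee, Y.T.; Nanongkai, D.; Peng, R.; Saranurak, T.; Sidford, A.; Song, Z.; Wang, D. Bipartite matching in nearly-linear time on moderately dense graphs. In Proceedings of FOCS, 2020.
11. van den Brand, J.; Lee, Y.T.; Liu, Y.P.; Saranurak, T.; Sidford, A.; Song, Z.; Wang, D. Minimum cost flows, MDPs, and $\ell_1$-regression in nearly linear time for dense instances. In Proceedings of STOC, 2021.
12. Chen, L.; Kyng, R.; Liu, Y.P.; Peng, R.; Probst Gutenberg, M.; Sachdeva, S. Maximum flow and minimum-cost flow in almost-linear time. In Proceedings of FOCS, 2022.
13. Jiang, S.; Kapralov, M.; Li, L.; Sidford, A. Generalized flow in nearly-linear time on moderately dense graphs. *arXiv* **2025**, arXiv:2510.17740.
14. Bernstein, A.; van den Brand, J.; Probst Gutenberg, M.; Nanongkai, D.; Saranurak, T.; Sidford, A.; Sun, H. Fully-dynamic graph sparsifiers against an adaptive adversary. In Proceedings of ICALP, 2022; full version arXiv:2004.08432.
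15. Khachiyan, L.G.; Todd, M.J. On the complexity of approximating the maximal inscribed ellipsoid for a polytope. *Math. Program.* **1993**, *61*, 137–159.
16. Feynman, R.P.; Kleinert, H. Effective classical partition functions. *Phys. Rev. A* **1986**, *34*, 5080–5084.
17. Apers, S.; Gribling, S. Quantum speedups for linear programming via interior point methods. *arXiv* **2023**, arXiv:2311.03215.
18. Coppersmith, D.; Winograd, S. Matrix multiplication via arithmetic progressions. *J. Symb. Comput.* **1990**, *9*, 251–280.
19. McDiarmid, C. On the method of bounded differences. In *Surveys in Combinatorics*; Cambridge University Press: Cambridge, UK, 1989; pp. 148–188.
20. Altschuler, J.; Weed, J.; Rigollet, P. Near-linear time approximation algorithms for optimal transport via Sinkhorn iteration. In Proceedings of NeurIPS, 2017.
21. Maalouf, A.; Jubran, I.; Feldman, D. Fast and accurate least-mean-squares solvers. In Proceedings of NeurIPS, 2019.
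22. Beck, J.; Fiala, T. "Integer-making" theorems. *Discret. Appl. Math.* **1981**, *3*, 1–8.
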